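# Identifiability of Conformational Distributions in Cryo-EM for Molecules with Fixed Bond Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous cryo-electron microscopy (cryo-EM) seeks the distribution of a molecule's conformations from noisy projections at unknown orientations. In general, this stochastic inverse problem has more than one solution. We prove that covalent bonding restores uniqueness. We consider connected molecules whose bond lengths come from a fixed finite table, whose nonbonded distances stay away from those lengths, and whose bond angles stay away from $0$ and $\pi$. We assume that a noiseless image determines the unordered projected atoms and that the viewing density is uniformly real analytic. Then the image distribution determines the conformational distribution up to mirror images. No genericity or low-dimensionality is required. All bond angles and torsions may vary with arbitrary correlations, atoms of the same element are indistinguishable, and the viewing density may be unknown and depend on the conformation. The proof combines a microlocal support theorem with the linear independence of square roots. We also treat uniformly oriented complexes of chiral subunits of known handedness, with either fixed bond angles or distinguishable atoms. Uniqueness holds for up to three subunits, and it fails for four subunits that are free to translate slightly. For connected molecules with uniform views, we deduce that global minimizers of the particle energy-distance objective are consistent, and that finitely many force-field coefficients can be estimated at the parametric rate.

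**Key words.** cryo-EM, stochastic inverse problem, continuous heterogeneity, identifiability, analytic wave front set

**MSC codes.** 44A12, 35A18, 62G05, 92C55

## 1. Introduction

Proteins and nucleic acids work by changing shape, so their function depends on the probabilities of their conformations. Cryo-EM appears well suited to measuring these probabilities, because it images individual frozen copies of a molecule. Each copy, however, is seen only once, from one unknown direction. Sanchez Espinosa, Thiede, and Yang [17] formulate the reconstruction as a stochastic inverse problem, in which a distribution of structures is fitted to the observed distribution of images. They point out that the induced map on distributions could be injective even though projection is not, and their recovery bounds assume an inverse-stability estimate. This leaves a basic question open: do the images of a flexible molecule determine its conformational distribution?

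For a single structure, uniqueness up to rigid motions and reflection is well studied [11, 15]. Low-order moments suffice for generic volumes [1] and for generic sums of point masses [3], and finite mixtures are studied in [2]. Recovery guarantees for distribution matching are stated in [6, 7]. Another line of work estimates the weights of finitely many candidate structures and analyzes how well those weights can be resolved [13, 14, 19].

For a continuum of conformations, some structural hypothesis is unavoidable. With known orientations, the mean and covariance of the volume can be recovered [9, 21]. But three Fourier coefficients at linearly independent frequencies never appear in the same image, and a classical construction [5] turns this into distinct ensembles with identical images. Most methods therefore postulate a few latent coordinates, whereas a protein has thousands of flexible angles.

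We use instead the constraint that bond lengths are fixed, which is standard in molecular dynamics [16] and natural for reconstruction with atomic models [10]. A bond of known length reveals its depth up to sign, as has long been used in computer vision [20]. This does not determine the conformation from one image. The image shows neither the signs nor which pairs of atoms are bonded. For example, if a bond of a chain lies near the image plane, reflecting the rest of the chain in depth preserves the image and barely changes any bond angle. We show that these ambiguities cannot cancel consistently over all viewing directions.

Our contributions are as follows. Throughout, we assume that a noiseless image determines the unordered projected atoms.

First, Theorem 2.4 shows that every ensemble of connected molecules with fixed bond lengths is identifiable up to mirror images. It requires nondegenerate bond angles, nonbonded distances separated from the bond lengths, and an analytic viewing density, which need not be known. An acyclic molecule with $N$ atoms then has $2N-5$ degrees of freedom, while its projection has $2N-3$ modulo planar motions. To our knowledge, no published result identifies arbitrary ensembles with this much flexibility.

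Second, Theorem 4.1 and Proposition 4.2 locate the threshold for complexes between three and four subunits. The positive half assumes uniform views, known handedness, and either fixed bond angles or distinguishable atoms.

Third, for connected molecules we obtain a global stability estimate, with a nonexplicit modulus, that tolerates small bond vibrations. Under uniform views it gives consistency of global minimizers of the objective in [17]. We also obtain Lipschitz stability for finite-dimensional force-field families.

Section 2 presents the model and the main theorem. Section 3 proves the underlying support theorem. Section 4 treats complexes, vibrating bonds, and counterexamples. Section 5 studies stability and consistency, and Section 6 discusses what remains open.

## 2. The Stochastic Inverse Problem for Bonded Molecules

### 2.1. Structures and Ensembles

Fix a finite set of atom labels, such as the chemical elements, a maximal size $N_0$, and a margin $\varepsilon>0$. For each unordered pair of labels $s,s'$, fix a finite, possibly empty, set $\Lambda(s,s')\subset(0,\infty)$ of bond lengths.

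A *structure* is a list $x=(s_i,x_i)_{i=1}^N$ of labels and points $x_i\in\mathbb R^3$, with $3\le N\le N_0$ and $\sum_i x_i=0$. The coordinates are those of the microscope, so $x$ includes the orientation. Atoms $i$ and $j$ are *bonded* if $|x_i-x_j|\in\Lambda(s_i,s_j)$. The *bond graph* records the bonds and their lengths.

**Definition 2.1** (Admissible Structure). A structure is admissible if:

- **A1** its bond graph is connected;
- **A2** for each nonbonded pair, $|x_i-x_j|$ differs by at least $\varepsilon$ from every element of $\Lambda(s_i,s_j)$;
- **A3** the angle between any two bonds at a common atom lies in $[\varepsilon,\pi-\varepsilon]$.

Let $\mathcal X$ be the set of admissible structures. By **A1** and **A2**, the structures with a given list of labels and a given bond graph form a compact set, and $\mathcal X$ is a finite disjoint union of such sets. Rings and branches are allowed. Assumptions **A2** and **A3** are ordinary stereochemistry for a protein or nucleic acid chain.

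An *ensemble* is a probability measure $\mu$ on structures. A *conformation* is a structure modulo $O(3)$ and reordering of the atoms, and the *conformational distribution* is the push-forward of $\mu$ to conformations. Let $R_{n,t}$ denote the rotation by angle $t$ about the unit vector $n$.

**Definition 2.2** (Pose-Analytic Measure). A signed measure $f$ is pose-analytic with constant $C$ if, for every $n$, there are measures $f_k$ such that
$$
(R_{n,t})_\#f=\sum_{k\ge0}t^kf_k\quad\text{for }|t|<1/C,\qquad \|f_k\|_{\rm TV}\le C^{k+1}.
$$

For example, draw a reference structure $x$ from an arbitrary distribution and rotate it by $R\in SO(3)$ with conditional density $w(x,R)$. By Taylor's theorem, the law of $Rx$ is pose-analytic whenever $|\partial_t^kw(x,R_{n,t}R)|\le C^{k+1}k!$ uniformly. This includes uniform views and all viewing densities of a fixed band limit, even those that depend on the conformation. No regularity is imposed on the conformational distribution.

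### 2.2. The Imaging Model

Let $P$ be the projection along the third axis. An observed image is
$$
y=H\big((s_i,Px_i+\tau)_{i=1}^N\big)+\omega_n\in\mathbb R^{d_y},\qquad \omega_n\sim\mathcal N(0,\sigma^2I). \tag{2.1}
$$
The noise is independent of $(x,\tau)$ and $\sigma$ is known. The shift $\tau$ may have any joint law with $x$ that keeps the molecule in the field of view. We assume:

- **A4** the known map $H$ is continuous, depends only on the unordered list of labeled planar points, and determines that list.

Assumption **A4** can hold with finitely many measurements. Let the field of view lie in an open square of side $D$. Let $H$ record the Fourier coefficients of $\sum_i a_{s_i}\delta_{Px_i+\tau}$ at the frequencies $\frac{2\pi}{D}\{-N_0,\dots,N_0\}^2$, each multiplied by a nonzero transfer coefficient. Suppose that the amplitudes $a_s$ are linearly independent over $\mathbb Q$. Two different lists then give measures whose difference is nonzero and has at most $2N_0$ atoms. A product of at most $2N_0-1$ factors of the form $e^{2\pi iq/D}-\text{const}$, where $q$ is one of the two planar coordinates, vanishes at all of these atoms but one. After modulation, its frequencies lie in the recorded set, so the two images differ. Note that **A4** concerns injectivity only, not conditioning.

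Write $\mu^{\rm sym}$ for the ensemble obtained by listing the atoms in uniformly random order.

**Lemma 2.3.** *Assume **A4**. If two ensembles $\mu,\mu'$ give the same image distribution, possibly with different shifts, then $P_\#\mu^{\rm sym}=P_\#\mu'^{\,\rm sym}$.*

*Proof.* The characteristic function of the noise has no zeros, so the noiseless images have the same law. An injective Borel map between standard Borel spaces has a Borel inverse on its range. Hence the unordered lists have the same law. Subtract the centroid and order the list at random. ∎

### 2.3. The Identifiability Theorem

The reflection $J=\operatorname{diag}(1,1,-1)$ does not change any image. The most that the data can determine is therefore
$$
\bar\mu=\tfrac12\big(\mu^{\rm sym}+J_\#\mu^{\rm sym}\big).
$$

**Theorem 2.4.** *Assume **A4**, and let $\mu,\mu'$ be pose-analytic ensembles of admissible structures. If they give the same image distribution, then $\bar\mu=\bar\mu'$. In particular, they have the same conformational distribution.*

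*Proof.* The measure $f=\bar\mu-\bar\mu'$ is pose-analytic and $J$-invariant, and $P_\#f=0$ by Lemma 2.3. Fix a list of labels $(s_1,\dots,s_N)$. For each bond graph $G$, let $f_G$ be the restriction of $f$ to the admissible structures with these labels and this graph. That set is compact and $O(3)$-invariant, so it contains $\operatorname{supp}f_G$, and $f_G$ is pose-analytic and $J$-invariant. Moreover, $\sum_GP_\#f_G=0$. Conditions (i) and (iii) of Proposition 3.3 below follow from the definition of a bond, and (ii) follows from **A3**. Hence every $f_G$ vanishes. ∎

The ensembles may be mixtures of different molecules, and their bond graphs need not be known. Since $\bar\mu$ retains the orientation, the theorem also identifies the preferred orientations of each conformation, up to $J$.

## 3. A Support Theorem for Bonded Structures

Suppose that a nonzero signed measure has zero projection. At an extreme point of its support it has an analytic singularity, which can be read as a system of forces on the atoms. In almost every view, another structure with the same image must cancel this singularity. Pose-analyticity requires the same forces to exert no torque on that second structure. We choose the extreme point so that this is impossible. The passage from analytic singularities to support theorems follows the strategy of Boman and Quinto [4] for Radon transforms.

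### 3.1. Analytic Singularities

For a distribution $f$ on a real analytic manifold $M$, let $\operatorname{WF}_A(f)\subset T^*M\setminus0$ be its analytic wave front set. We identify measures with distributions through an analytic volume form. We use the following facts from [8].

- **W1** (Section 8.4 and Theorem 8.5.1.) The set $\operatorname{WF}_A$ is local and is invariant under analytic diffeomorphisms and under multiplication by nonvanishing analytic functions. It satisfies $\operatorname{WF}_A(f+g)\subset\operatorname{WF}_A(f)\cup\operatorname{WF}_A(g)$. If $\operatorname{WF}_A(f)$ contains no conormal of an analytic submanifold, then $f$ can be restricted to it, and each covector in the wave front set of the restriction is the restriction of a covector in $\operatorname{WF}_A(f)$.
- **W2** (Theorem 8.6.1.) If a differential operator with analytic coefficients annihilates $f$, then its principal symbol vanishes on $\operatorname{WF}_A(f)$.
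- **W3** (Theorem 8.5.6.) If a real analytic function $\Phi$ attains its maximum over $\operatorname{supp}f$ at $x$, and $d\Phi(x)\ne0$, then $(x,d\Phi(x))\in\operatorname{WF}_A(f)$.

For a forest $T$ with oriented edges of lengths $l_e$, let
$$
M_T=\{(b_e)_{e\in T}: b_e\in\mathbb R^3,\ |b_e|=l_e\}.
$$
Rotations act on all the vectors $b_e$ simultaneously.

**Lemma 3.1.** *Let $f$ be a pose-analytic signed measure on $M_T$. Then $\operatorname{supp}f$ is rotation invariant. Moreover, every $(b,\xi)\in\operatorname{WF}_A(f)$ is torque-free, meaning that $\xi$ annihilates the tangent vector $(n\times b_e)_{e\in T}$ for every $n$.*

*Proof.* Fix $n$ and write $R_t=R_{n,t}$. By the group property, $t\mapsto (R_t)_\#f$ is analytic on $\mathbb R$. Let $\varphi$ be a test function supported off $\operatorname{supp}f$. Then $\int\varphi\,d(R_t)_\#f$ vanishes for small $t$, and hence for all $t$. This proves the first claim.

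The series $\sum_kt^kf_k$ defines a distribution in $(t,b)$ for small complex $t$, and it is annihilated by $\partial/\partial\bar t$. By **W2**, its wave front covectors have no component in the $t$-plane. By **W1**, the wave front covectors of its restriction $U$ to real $t$ have no $dt$-component.

Now let $(b,\xi)\in\operatorname{WF}_A(f)$. The measure $dt\otimes f$ is annihilated by $\partial_t$ and restricts to $f$ at $t=0$. Thus **W2** and **W1** give $(0,b;0,\xi)\in\operatorname{WF}_A(dt\otimes f)$. The analytic diffeomorphism $(t,b)\mapsto(t,R_tb)$ carries $dt\otimes f$ to $U$. It carries this covector to one with $dt$-component $-\langle\xi,(n\times b_e)_e\rangle$, which must therefore vanish. ∎

### 3.2. A Weighted Sum of Bond Angles

The next lemma supplies the function whose maximum selects the extreme point.

**Lemma 3.2.** *Let $Z\subset M_T$ be a compact set on which no two adjacent edges are parallel, and let $\mathcal C\subset\mathbb R$ be finite. There is a rotation-invariant polynomial $\Phi$ whose torques $L_e=b_e\times\nabla_{b_e}\Phi$ satisfy*
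$$
\sum_{e\in T}c_eL_e\ne0\quad\text{everywhere on }Z \tag{3.1}
$$
*for every $c\in\mathcal C^T$ that is nonconstant on some component of $T$.*

*Proof.* Enumerate the pairs of adjacent edges as $(e_k,e_k')$, $k=1,2,\dots$, and set $\Phi=\sum_kW^k\,b_{e_k}\cdot b_{e'_k}$. Then
$$
\sum_ec_eL_e=\sum_kW^k\,(c_{e_k}-c_{e'_k})\,b_{e_k}\times b_{e'_k}.
$$
There are constants $0<\alpha\le\beta$, depending only on $Z$ and $\mathcal C$, such that $|(c_{e_k}-c_{e'_k})\,b_{e_k}\times b_{e'_k}|\in[\alpha,\beta]$ whenever $c_{e_k}\ne c_{e_k'}$. By hypothesis, at least one such $k$ exists. If $W>1+\beta/\alpha$, the term with the largest such $k$ exceeds all the others together in norm. ∎

### 3.3. Injectivity of the Projection

**Proposition 3.3.** *Let $\mathcal G$ be a finite set of connected graphs on $\{1,\dots,N\}$, $N\ge3$, with prescribed positive edge lengths. For each $G\in\mathcal G$, let $f_G$ be a pose-analytic, $J$-invariant signed measure on centered configurations of $N$ points in $\mathbb R^3$. Suppose that every $x\in\operatorname{supp}f_G$ satisfies:*

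*(i) the edges of $G$ have their prescribed lengths;*

*(ii) no two adjacent edges of $G$ are parallel;*

*(iii) if all edges of some $G'\in\mathcal G$ have their prescribed lengths in $x$, then they are all edges of $G$.*

*If $\sum_GP_\#f_G=0$, then $f_G=0$ for every $G$.*

*Proof.* Choose an oriented spanning tree $T_G$ of each graph. A centered configuration is determined by the vectors $b_e=x_{e^+}-x_{e^-}$, $e\in T_G$, where $e^\pm$ are the endpoints of $e$. We may therefore regard $f_G$ as a measure on $M_{T_G}$. The same differences are linear coordinates on the space $\mathcal Y$ of centered planar configurations. In these coordinates, $P:M_{T_G}\to\mathcal Y$ projects each sphere onto a disc.

Let $\mathcal C$ be the set of numbers $\omega/l$, where $l$ is an edge length occurring in $\mathcal G$ and $\omega$ is a signed sum of at most $N-1$ such lengths. This set is finite and symmetric, and it contains $0$ and $\pm1$.

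*Step 1: An extreme configuration.* Suppose the conclusion fails. Among the graphs with $f_G\ne0$, choose one with the fewest edges, and write $T=T_G$. Take $\Phi$ from Lemma 3.2 with $Z=\operatorname{supp}f_G$, and let $x$ maximize $\Phi$ on $Z$. From now on, $b_e$ and $L_e$ are evaluated at $x$.

Applying (3.1) to the indicator of one edge gives $d\Phi(x)\ne0$ on $M_T$. By Lemma 3.1, every rotation of $x$ is also a maximizer. Thus **W3** gives
$$
(Rx,d\Phi(Rx))\in\operatorname{WF}_A(f_G)\qquad\text{for all }R\in SO(3). \tag{3.2}
$$

*Step 2: Each view requires a second configuration.* For every $G'\in\mathcal G$ and every edge $ij$ of $G'$, of length $l'_{ij}$, define the quadratic form
$$
Q_{ij}(u)=l_{ij}'^{\,2}\,|u|^2-|u\times(x_i-x_j)|^2.
$$
Its maximum on the unit sphere is $l_{ij}'^{\,2}>0$. Choose an open spherical cap $B$ on which none of these finitely many forms vanishes. For $G'=G$ and $e\in T$ the form is $(u\cdot b_e)^2$, so $u\cdot b_e\ne0$ on $B$.

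Fix $u\in B$ and a rotation $R$ taking $u$ to the third axis. For each $G'$, either $PRx$ lies outside the compact set $P(M_{T_{G'}})$, or a neighborhood of $PRx$ is covered by $2^{N-1}$ sheets, on each of which $P$ is an analytic diffeomorphism. Near $PRx$, the hypothesis says that the push-forwards from all these sheets sum to zero.

The sheets of $M_T$ through $Rx$ and $JRx$ contribute equal terms. By (3.2), their sum has in its wave front set the covector $\eta$ defined by $P^*\eta=d\Phi(Rx)$. By **W1**, so does another term. Hence there is a pair
$$
(G',x')\notin\{(G,Rx),(G,JRx)\}
$$
such that $Px'=PRx$ and $(x',P^*\eta)\in\operatorname{WF}_A(f_{G'})$. In particular, $x'\in\operatorname{supp}f_{G'}$.

We compute $\eta$ after rotating back by $R^{-1}$, so that the projection is along $u$. Put $g_e=\nabla_{b_e}\Phi$. Since $b_e\cdot db_e=0$ on $M_T$,
$$
d\Phi=\sum_{e\in T}\eta_e\cdot db_e,\qquad
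\eta_e=g_e-\frac{u\cdot g_e}{u\cdot b_e}\,b_e=-\frac{u\times L_e}{u\cdot b_e}.
$$
Each $\eta_e$ is orthogonal to $u$, so these vectors are the components of $\eta$.

Let $z_i$ be the depths of the atoms of $x'$, and let $b'_e$ be the difference vector of $R^{-1}x'$ across $e\in T$. The pair $e$ need not be an edge of $G'$. Lemma 3.1, applied to $f_{G'}$, gives $\sum_{e\in T}b'_e\times\eta_e=0$. The component of this identity orthogonal to $u$ is $u\times\sum_e(z_{e^+}-z_{e^-})\eta_e=0$. Therefore
$$
\sum_{e\in T}\frac{z_{e^+}-z_{e^-}}{u\cdot b_e}\;u\times L_e=0. \tag{3.3}
$$
Also, by (i) for $x'$, there are signs $\kappa_{ij}\in\{\pm1\}$ such that
$$
z_i-z_j=\kappa_{ij}\sqrt{Q_{ij}(u)}\qquad\text{for every edge }ij\text{ of }G',\ i<j. \tag{3.4}
$$

*Step 3: One graph and one sign pattern serve for all views.* There are finitely many choices of $(G',\kappa)$. One of them therefore occurs on a subset of $B$ whose closure has nonempty interior. Fix this choice. Its forms $Q_{ij}$ are positive throughout $B$.

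Define analytic functions $z_i(u)$ on $B$ by $z_1=0$ and by (3.4) along $T_{G'}$. By analytic continuation, (3.3) and all the relations (3.4) hold throughout $B$. By homogeneity, they hold on the open cone over $B$.

Call an edge $ij$ of $G'$ *true* if $|x_i-x_j|=l'_{ij}$, and *false* otherwise. For a true edge, $\sqrt{Q_{ij}}$ is the linear function $\pm u\cdot(x_i-x_j)$.

*Step 4: All edges are true.* By (iii), every edge of $G'$ is an edge of $G$, necessarily of the same length. Since $f_{G'}\ne0$, the minimality of $G$ gives $G'=G$. Thus $z_{e^+}-z_{e^-}=c_e\,u\cdot b_e$ with $c_e=\pm1$. The signs are not all equal, because $x'\notin\{Rx,JRx\}$. Now (3.3) reads $u\times\sum_ec_eL_e=0$ on an open set of $u$. Hence $\sum_ec_eL_e=0$, contradicting (3.1).

*Step 5: Some edge is false.* For a false edge, $Q_{ij}$ has the eigenvalue $l_{ij}'^{\,2}$ and the double eigenvalue $l_{ij}'^{\,2}-|x_i-x_j|^2\neq0$. It has rank three, so it is an irreducible polynomial.

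Let $q_1,\dots,q_r$ be the distinct forms $Q_{ij}/l_{ij}'^{\,2}$ arising from false edges. Each is positive on $B$ and has maximum $1$ on the sphere, so no two are proportional. No product of a nonempty subfamily is then a square in the field $\mathbb R(u)$ of rational functions. By Kummer theory [12, Chapter VI, §8], the functions $1,\sqrt{q_1},\dots,\sqrt{q_r}$ are linearly independent over $\mathbb R(u)$.

Summing (3.4) along $T_{G'}$ gives
$$
z_i(u)=\lambda_i(u)+\sum_{k=1}^r\zeta_{ik}\sqrt{q_k(u)},
$$
with $\lambda_i$ linear and $\zeta_{ik}$ constant. Each difference $\zeta_{ik}-\zeta_{jk}$ is a signed sum of at most $N-1$ edge lengths.

Apply linear independence to (3.4) for a false edge $ij$ with form $q_1$. This gives $\zeta_{i1}-\zeta_{j1}=\pm l'_{ij}\ne0$. Since $T$ is a spanning tree, the numbers $\omega_e=\zeta_{e^+1}-\zeta_{e^-1}$, $e\in T$, are not all zero. The coefficient of $\sqrt{q_1}$ in (3.3) yields the identity of rational functions
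$$
\sum_{e\in T}\frac{\omega_e}{u\cdot b_e}\;u\times L_e=0. \tag{3.5}
$$

Choose $e_0$ with $\omega_{e_0}\ne0$, and let $n=b_{e_0}/l_{e_0}$. Set $c_e=\pm\omega_e/l_e$ if $b_e=\pm l_en$, and $c_e=0$ if $b_e$ is not parallel to $n$. Multiply (3.5) by $u\cdot n$ and evaluate at a generic $u\perp n$. We obtain $u\times\sum_ec_eL_e=0$ for a dense set of $u$ in a plane, so $\sum_ec_eL_e=0$.

Here $c\in\mathcal C^T$ and $c_{e_0}\ne0$. The edge $e_0$ has a neighbor in $T$, and by (ii) the coefficient of that neighbor is zero. Thus $c$ is nonconstant, which again contradicts (3.1). ∎

## 4. Complexes, Vibrating Bonds, and Limits of Identifiability

### 4.1. Complexes of Several Subunits

We now drop **A1** and call the components of the bond graph *subunits*. Their relative depths are invisible in any single image.

Let $\mathcal K$ be a compact set of structures that satisfy **A2** and **A3**, and let it be invariant under rotations and reordering. We assume that all its bond graphs are isomorphic, respecting labels and lengths, and have $m$ subunits. We say that $\mathcal K$ has *known handedness* if no orientation-reversing isometry maps a subunit occurring in $\mathcal K$ onto a subunit occurring in $\mathcal K$, respecting labels. Chains of L-amino acids are the motivating example. Known handedness forces every subunit to be nonplanar.

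**Theorem 4.1.** *Assume **A4**, let $\mathcal K$ have known handedness, and suppose that either*

*(a) all bond angles belong to a fixed finite set, or*

*(b) the atoms of the complex have pairwise distinct labels.*

*If $m\le3$, then any two rotation-invariant ensembles $\mu,\mu'$ on $\mathcal K$ with the same image distribution satisfy $\mu^{\rm sym}=\mu'^{\,\rm sym}$.*

*Proof.* Replace both ensembles by their symmetrizations, so that $P_\#\mu=P_\#\mu'$ by Lemma 2.3. Fix the list of labels. For each bond graph $G$, choose a spanning forest and one base atom in each subunit. A structure is described by $G$, its forest vectors $b$, and the vectors $v_1,\dots,v_{m-1}$ from the first base atom to the others. Put
$$
S(x)=(G,b,Pv_1,\dots,Pv_{m-1}).
$$
We first show that $S_\#\mu=S_\#\mu'$.

*Case (a).* Fix $x\in\mathcal K$, and suppose that $x'\in\mathcal K$ has the same projection along a unit vector $u$. Let $ij$ and $jk$ be bonds of $x'$. Let $\Gamma'$ be the Gram matrix of $x'_i-x'_j$ and $x'_k-x'_j$. It is nonsingular and belongs to a fixed finite set. Let $\Delta_1,\Delta_2$ be the corresponding vectors in $x$, with Gram matrix $\Gamma$. Put $A=\Gamma'-\Gamma$ and $d=(u\cdot\Delta_1,u\cdot\Delta_2)^\top$, and define $d'$ likewise from $x'$. Equality of the projections gives $A+dd^\top=d'd'^\top$, so
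$$
\det(A+dd^\top)=\det A+d^\top\operatorname{adj}(A)\,d=0. \tag{4.1}
$$

For the fixed $x$ there are finitely many equations of this form. Outside a null set of $u$, such an equation holds only if it holds on the whole sphere. In that case $\Delta_1$ and $\Delta_2$ are independent, since otherwise taking $u$ along them would give $\det\Gamma'=0$. The vector $d$ then ranges over a neighborhood of $0$, and (4.1) forces $A=0$.

For almost every $u$, every bond of $x'$ is therefore a bond of $x$, and the two bond graphs coincide because they have equally many edges. Moreover, $d'=\pm d$ for each pair of adjacent bonds, and all bond depths are nonzero. So each subunit of $x'$ is, up to translation, either the corresponding subunit of $x$ or its mirror image. Known handedness excludes the mirror image.

By rotation invariance, for $(\mu+\mu')$-almost every $x$ the map $S$ is constant on $\{x'\in\mathcal K:Px'=Px\}$. Composing $S$ with a Borel section of $P$ expresses $S(x)$ almost surely as one function of $Px$. Hence $S_\#\mu=S_\#\mu'$.

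*Case (b).* The labels determine the bond graph, so there is a single forest $T$. For a polynomial $\psi$, let $f_\psi$ be the push-forward to $M_T$ of $\psi(Pv)\,(\mu-\mu')$. Then $P_\#f_\psi=0$. By rotation invariance, $R_\#f_\psi$ is the push-forward of $\psi(PR^{-1}v)\,(\mu-\mu')$. This is polynomial in $R$, so $f_\psi$ is pose-analytic.

Suppose that $f_\psi\ne0$. Take $\Phi$ from Lemma 3.2 with $\mathcal C=\{0,\pm1\}$, and let $b$ maximize it on $\operatorname{supp}f_\psi$. By (3.1), we can choose $u$ orthogonal to no $b_e$ and such that $u\times\sum_ec_eL_e\ne0$ for every sign vector $c$ that is nonconstant on some subunit.

Apply Step 2 of Proposition 3.3 on $M_T$, without pairing the mirror sheets. It gives a point $b'\in\operatorname{supp}f_\psi$ with $b'\ne Rb$ and $Pb'=PRb$. The depths of $b'$ differ from those of $Rb$ by signs $c_e$, and (3.3) gives $u\times\sum_ec_eL_e=0$. Hence $c$ is constant on each subunit and equals $-1$ on at least one. This contradicts known handedness. Thus $f_\psi=0$ for all $\psi$, and $S_\#\mu=S_\#\mu'$ by compactness of the supports.

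*Conclusion.* Fix $G$, a continuous function $\varphi$, and vectors $\xi_1,\dots,\xi_{m-1}\in\mathbb R^3$. Since $m\le3$, some rotation $R$ puts all the $\xi_j$ in the image plane. Integrating over the structures with graph $G$,
$$
\int\varphi(b)\,e^{i\sum_j\xi_j\cdot v_j}\,d(\mu-\mu')
=\int\varphi(R^{-1}b)\,e^{i\sum_jR\xi_j\cdot Pv_j}\,d(\mu-\mu')=0.
$$
Therefore $\mu=\mu'$. ∎

In case (b), three acyclic subunits have $2N-3$ degrees of freedom, exactly as many as their projection. A fourth subunit destroys uniqueness. The next construction adapts the classical counterexample to the Cramér–Wold theorem with restricted directions [5].

**Proposition 4.2.** *Partition the atoms of any structure into four nonempty groups, and let $\delta>0$. There are two distributions of structures, obtained by translating three of the groups by less than $\delta$ and recentering, whose projections have the same law in every viewing direction but whose radii of gyration have different laws.*

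*Proof.* Let $v=(v_1,v_2,v_3)$ be the translations, and let $\Omega=\det(\nabla_{v_1},\nabla_{v_2},\nabla_{v_3})$. The function $\varrho(v)=\sum_{i<j}|x_i-x_j|^2$ is a multiple of the squared radius of gyration. Its quadratic part is $\sum_{j,k}A_{jk}\,v_j\cdot v_k$ with $A$ positive definite. Its second derivatives along different Cartesian axes vanish, so
$$
\Omega(\varrho^3)=6\det(\nabla_{v_1}\varrho,\nabla_{v_2}\varrho,\nabla_{v_3}\varrho).
$$
Since $\nabla\varrho$ is an affine bijection of $\mathbb R^9$, this determinant is nonzero on a dense set. Choose a nonzero smooth bump $\chi\ge0$, supported in $\{|v|<\delta\}$, on whose support it has a strict sign.

Then $\int\Omega\chi=0$, while $\int\varrho^3\,\Omega\chi=-\int\chi\,\Omega(\varrho^3)\ne0$. Take the normalized positive and negative parts of $\Omega\chi$ as the two laws of $v$. They give different laws of $\varrho$.

In a rotated frame whose third axis is the viewing direction, every term of $\Omega$ differentiates in the depth of some $v_j$. Integrating $\Omega\chi$ over the three depths gives zero, so the projected translations have the same law. ∎

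### 4.2. Vibrating Bonds

Proposition 4.2 also applies to the four pieces obtained by cutting three bonds of a chain. Exact uniqueness thus fails if three bond lengths may vary with arbitrary correlations. If the vibrations are independent of the bond directions, it can survive even when all $3N-6$ degrees of freedom vary.

**Proposition 4.3.** *Assume **A4**. Consider a molecule with pairwise distinct atom labels whose bonds form a known tree. Write its bond vectors as $r_en_e$ with $|n_e|=1$. Suppose that $(r_e)$ has a known law with compact support in $(0,\infty)^{N-1}$ and is independent of $(n_e)$. Among pose-analytic laws $\nu$ of $(n_e)$ satisfying **A3**, the image distribution determines $\nu+J_\#\nu$.*

*Proof.* Lemma 2.3 gives the law of $(r_ePn_e)_e$. If a polynomial $\varphi$ is homogeneous of degree $k_e$ in its $e$th argument, then
$$
\mathbb E\,\varphi\big((r_ePn_e)_e\big)=\mathbb E\Big[\prod_er_e^{k_e}\Big]\;\mathbb E\,\varphi\big((Pn_e)_e\big).
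$$
The first factor on the right is known and positive. All moments of the compactly supported measure $P_\#\nu$ are therefore determined. Apply Proposition 3.3 to the difference of two $J$-symmetrized candidates, with $\mathcal G$ consisting of one tree with unit lengths. Condition (iii) is then automatic. ∎

### 4.3. The Role of the Other Assumptions

Two examples show that the remaining hypotheses on the ensembles in Theorem 2.4 cannot simply be removed.

- **Bond angles.** Take a chain of seven distinguishable atoms with unit bonds. The densities $1\pm\det(b_1,b_2,b_3)\det(b_4,b_5,b_6)$ on $(S^2)^6$ are distinct and $O(3)$-invariant. Their projections agree, because each monomial of the first determinant is odd in one depth. Only **A3** fails.
- **Analytic views.** Take three distinguishable atoms with unit bonds $b_1=(p_1,d_1)$ and $b_2=(p_2,\pm d_2)$, where $p_1,p_2\in\mathbb R^2$ are independent and $d_1d_2\ne0$. The two signs give different bond angles. Lifting one sufficiently concentrated smooth law of $(p_1,p_2)$ in these two ways gives smooth ensembles with equal images and disjoint ranges of the bond angle. When the views are unknown and depend on the conformation, smoothness cannot replace analyticity.

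## 5. Stability and Consistency

We return to connected molecules. In this section we assume **A4**, take $\tau=0$, and write $F(\mu)$ for the image distribution. As in [17], images are compared in the energy distance $D_E$, which is a Hilbert-space norm of the difference of the two laws [18]. It satisfies $D_E^2\le2W_1$. For the empirical law $\widehat\rho_y^{\,n}$ of $n$ independent images,
$$
D_E(\widehat\rho_y^{\,n},F(\mu))\to0\ \text{ almost surely},\qquad \mathbb E\,D_E(\widehat\rho_y^{\,n},F(\mu))^2=O(1/n). \tag{5.1}
$$

### 5.1. Global Inverse Stability

Let $\mathcal Z\supset\mathcal X$ be a compact set of structures that fit in the field of view, invariant under $O(3)$ and reordering. Structures in $\mathcal Z$ may have distorted bonds. Give $\mathcal Z$ any compatible metric. Let $\mathcal M_C$ be the set of ensembles on $\mathcal X$ that are pose-analytic with constant $C\ge1$, and let $\delta(\mu)$ be the $W_2$ distance from $\mu$ to $\mathcal M_C$.

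**Proposition 5.1.** *There is a nondecreasing function $\Psi$, with $\Psi(t)\to0$ as $t\to0$, such that all ensembles $\mu,\mu'$ on $\mathcal Z$ satisfy*
$$
W_2(\bar\mu,\bar\mu')\le\Psi\Big(D_E\big(F(\mu),F(\mu')\big)+\delta(\mu)+\delta(\mu')\Big).
$$

*Proof.* The set $\mathcal M_C$ is weakly closed, since one can pass to weak limits of the coefficients in Definition 2.2. If the claim failed, there would be pairs for which the argument of $\Psi$ tends to zero while the left side stays bounded below. By compactness, a subsequence converges to a pair $\mu,\mu'\in\mathcal M_C$. Both $F$ and symmetrization are continuous, so $F(\mu)=F(\mu')$ and $\bar\mu\ne\bar\mu'$. This contradicts Theorem 2.4. ∎

In particular, the ambiguity caused by arbitrarily correlated bond vibrations tends to zero with their amplitude.

A *$K$-particle ensemble* is a measure $\frac1K\sum_{k=1}^K\int\delta_{Rx^{(k)}}\,dR$ with $x^{(k)}\in\mathcal X$. This is the representation used in [17] with uniform views.

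**Corollary 5.2.** *Let the images come from a rotation-invariant ensemble $\mu^\star$ on $\mathcal X$. Let $\widehat\mu_{n,K}$ be a global minimizer of $D_E(F(\cdot),\widehat\rho_y^{\,n})$ over $K$-particle ensembles. Then, almost surely, its conformational distribution converges weakly to that of $\mu^\star$ as $n,K\to\infty$.*

*Proof.* Choose $K$-particle ensembles $\mu_K\to\mu^\star$. Minimality and the triangle inequality give
$$
D_E\big(F(\widehat\mu_{n,K}),F(\mu^\star)\big)\le2D_E\big(\widehat\rho_y^{\,n},F(\mu^\star)\big)+D_E\big(F(\mu_K),F(\mu^\star)\big).
$$
The right side tends to zero. Rotation-invariant ensembles on $\mathcal X$ belong to $\mathcal M_1$, so Proposition 5.1 applies. ∎

### 5.2. Force-Field Parameters

Let $\mu_0$ be a rotation-invariant reference ensemble on $\mathcal X$. Let $U=(U_1,\dots,U_p)$ be continuous functions of the conformation such that $1,U_1,\dots,U_p$ are linearly independent in $L^2(\mu_0)$. The terms $U_j$ may couple any number of atoms. Consider the Boltzmann ensembles $\mu_\lambda\propto e^{-\lambda\cdot U}\mu_0$.

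**Proposition 5.3.** *For every compact set $\Theta\subset\mathbb R^p$ there is $\gamma>0$ such that*
$$
|\lambda-\lambda'|\le\gamma^{-1/2}D_E\big(F(\mu_\lambda),F(\mu_{\lambda'})\big)\qquad\text{for all }\lambda,\lambda'\in\Theta.
$$
*If the images come from $\mu_{\lambda^\star}$ with $\lambda^\star\in\Theta$, then the minimum energy-distance estimator over $\Theta$ has root-mean-square error $O(n^{-1/2})$.*

*Proof.* Suppose that $D_E(F(\mu_{\lambda_k}),F(\mu_{\lambda'_k}))/|\lambda_k-\lambda'_k|\to0$. Pass to a subsequence along which $\lambda_k\to\lambda$, $\lambda'_k\to\lambda'$, and $(\lambda_k-\lambda'_k)/|\lambda_k-\lambda'_k|\to a$. Theorem 2.4 and linear independence give $\lambda=\lambda'$.

The difference quotients of the measures then converge in total variation to
$$
f=-\big(a\cdot U-\mathbb E_{\mu_\lambda}[a\cdot U]\big)\,\mu_\lambda\ne0,
$$
and $F(f)=0$. The normalized positive and negative parts of $f$ are rotation-invariant ensembles with the same images, carried by disjoint sets of conformations. This contradicts Theorem 2.4.

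Finally, minimality gives $|\widehat\lambda-\lambda^\star|\le2\gamma^{-1/2}D_E(\widehat\rho_y^{\,n},F(\mu_{\lambda^\star}))$, and the rate follows from (5.1). ∎

## 6. Conclusion and Discussions

Under **A1**–**A4** and analytic viewing densities, the stochastic inverse problem of cryo-EM has a unique solution up to mirror images. Projection discards one coordinate per atom, and a spanning tree of bonds supplies one constraint per atom. Theorem 2.4 shows that the discrete ambiguity left in each image disappears at the level of distributions. A low-dimensional latent model is therefore not needed for uniqueness in this setting. For complexes with four or more mobile subunits, prior information is needed, since even the law of the radius of gyration is not determined.

These results concern the information in the exact image distribution. Assumption **A4** is an idealization, and neither the modulus $\Psi$ nor the constant $\gamma$ is explicit. We do not claim that current datasets resolve atomistic ensembles. Corollary 5.2 concerns global minimizers and does not show that the gradient flow of [17] finds them.

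Two questions follow directly from the proofs. The first is to quantify Proposition 3.3, including its dependence on the number of atoms. The second is whether Theorem 4.1 holds for two or three subunits when the bond angles are flexible and the atoms are also indistinguishable.

## References

[1] A. Balanov, T. Bendory, D. Edidin, J. Katz, S. Kreymer, and N. Sharon. Provable method of moments for cryo-EM. arXiv:2610.17892, 2026.

[2] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. S. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.*, 66, 2023.

[3] T. Bendory, Y. Khoo, J. Kileel, O. Mickelin, and A. Singer. Autocorrelation analysis for cryo-EM with sparsity constraints: improved sample complexity and projection-based algorithms. *Proc. Natl. Acad. Sci. USA*, 120, 2023.

[4] J. Boman and E. T. Quinto. Support theorems for real-analytic Radon transforms. *Duke Math. J.*, 55, 1987.

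[5] J. A. Cuesta-Albertos, R. Fraiman, and T. Ransford. A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.*, 20, 2007.

[6] H. Gupta, M. T. McCann, L. Donati, and M. Unser. CryoGAN: a new reconstruction paradigm for single-particle cryo-EM via deep adversarial learning. *IEEE Trans. Comput. Imaging*, 7, 2021.

[7] H. Gupta, T. H. Phan, J. Yoo, and M. Unser. Multi-CryoGAN: reconstruction of continuous conformations in cryo-EM using generative adversarial networks. In *Computer Vision – ECCV 2020 Workshops*, 2020.

[8] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, second edition, 1990.

[9] E. Katsevich, A. Katsevich, and A. Singer. Covariance matrix estimation for the cryo-EM heterogeneity problem. *SIAM J. Imaging Sci.*, 8, 2015.

[10] J. Krook, A. Janson, J. Andén, M. Weber, and O. Öktem. Protein graph neural networks for heterogeneous cryo-EM reconstruction. arXiv:2602.21915, 2026.

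[11] P. Kurlberg and G. Zickert. Formal uniqueness in Ewald sphere corrected single particle analysis. arXiv:2104.05371, 2021.

[12] S. Lang. *Algebra*. Springer, revised third edition, 2002.

[13] H. H. Mattingly, L. Evans, and P. Cossio. Measurement-limited learning of conformational heterogeneity in cryo-electron microscopy. arXiv:2606.14449, 2026.

[14] G. Mordant, L. Evans, D. Silva-Sánchez, P. Cossio, and R. Lederman. On the discretization of the object space in inverse problems with application to cryo-electron microscopy. arXiv:2609.01688, 2026.

[15] V. M. Panaretos. On random tomography with unobservable projection angles. *Ann. Statist.*, 37, 2009.

[16] J.-P. Ryckaert, G. Ciccotti, and H. J. C. Berendsen. Numerical integration of the Cartesian equations of motion of a system with constraints: molecular dynamics of n-alkanes. *J. Comput. Phys.*, 23, 1977.

[17] D. Sanchez Espinosa, E. H. Thiede, and Y. Yang. Cryo-EM as a stochastic inverse problem. arXiv:2509.05541, 2025.

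[18] D. Sejdinovic, B. Sriperumbudur, A. Gretton, and K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.*, 41, 2013.

[19] W. S. Tang et al. Ensemble reweighting using cryo-EM particles. arXiv:2212.05320, 2022.

[20] C. J. Taylor. Reconstruction of articulated objects from point correspondences in a single uncalibrated image. *Comput. Vis. Image Underst.*, 80, 2000.

[21] H. Yun, A. Caponera, and V. M. Panaretos. Low-dose tomography of random fields and the problem of continuous heterogeneity. arXiv:2507.10220, 2025.
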